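# Feedback Stabilization of Polynomial Systems: From Degree Lower Bounds to Exact Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang, Camlibel, Carloni and van Waarde gave sum-of-squares conditions for stabilizing polynomial systems with Lyapunov functions $Z^\top P^{-1}Z$ that need not be radially unbounded. We study how far these conditions reach. First, for $n\ge4$, we construct quintic systems with $n+1$ states that can be stabilized with a quadratic Lyapunov function, but for which the conditions yield a global stabilizer only if $\deg Z\ge\frac34(2^{n-2}-1)$. Degree $2^{n-2}+1$ suffices. Second, we prove a converse theorem for plants with at least two states that are driven through integrators. For a class of bases that includes $Z=x$, the conditions, made strict at the origin, are feasible for some linear-like representation if and only if the plant has a rational controller and a rational Lyapunov function obeying explicit growth and decay bounds. The same holds for a plant known only through noisy data, once the representation may contain a term independent of the unknown parameters. The converse is an existence result and does not make the choice of representation convex.

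**Index Terms**—Converse theorems, data-driven control, degree lower bounds, polynomial systems, sum of squares.

## I. Introduction

The joint search for a controller and a Lyapunov function is not convex in general. Prajna, Papachristodoulou and Wu [2] made it convex for polynomial systems by writing the dynamics in a linear-like form over a basis $Z$ and searching for $V=Z^\top P^{-1}Z$ by sum-of-squares (SOS) programming. Their global guarantee requires $P$ to be constant, as does the data-driven method of [3]. Huang, Camlibel, Carloni and van Waarde [1] let $P$ depend on the unactuated states. They replace radial unboundedness of $V$ by the requirement that $\dot V$ be bounded away from zero outside a ball.

These conditions have several possible sources of conservatism. The inverse of the Lyapunov matrix must be polynomial, and the controller shares its denominator with $V$ [5]. A scalar inequality is replaced by a matrix inequality [4], which is in turn replaced by an SOS constraint. To our knowledge, the systems that survive these restrictions have not been characterized.

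Converse SOS theorems are known for exponential stability on bounded sets [6] and, with rational functions, for homogeneous vector fields [7]. Global polynomial Lyapunov functions may fail to exist [8], [9], and on a ball the required degree may be exponential in the ratio of the Lipschitz constant to the decay rate [10]. These results concern analysis. Closer to our question is the observation that a suitable linear-like representation closes the gap between scalar and matrix conditions [11]; see [12] for related versions of Finsler's lemma. We use that idea, but it provides neither a polynomial $P$ nor an SOS decomposition.

The contributions of this paper are as follows.

1. We show that the decay requirement of [1] can force any stabilizing solution to use a basis of exponential degree, on systems that [2] handles with $Z=x$ and $P=I$. The bound is tight up to a constant factor.
2. For plants with at least two states and integrators at the inputs, we characterize feasibility of the conditions of [1] for a class of bases. The conditions are taken strict at the origin and the representation is free. In the data-driven case, all plant coefficients are unknown and we add one parameter-free term.
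3. In the same setting, one fixed sequence of bases captures every plant with a rational controller and a radially unbounded rational Lyapunov function whose derivative is nondegenerate at the origin. No method based on such certificates can therefore treat more plants. Without the decay requirement $Z=x$ suffices, and giving up radial unboundedness can then be unavoidable.

We also find that Lemma 1 and Theorem 1 of [1] need a hypothesis that excludes finite escape time (Example 3). Our proofs do not rely on them.

Section II proves the lower bound and Section III the converse theorem. Section IV gives four examples, and Section V concludes.

*Notation:* The set of $p\times q$ polynomial matrices in $x$ is $\mathbb R^{p\times q}[x]$. We write $g\succeq h$ if $g-h$ is an SOS in all its variables. A function is *regular* if it is a quotient of polynomials whose denominator has no real zero. The Frobenius norm is $\|\cdot\|_F$, the unit vectors are $\mathbf e_i$, and $r:=\|\xi\|^2$. The positive constants $c$ and $C$ may change from line to line. We often use $ab\succeq-\gamma a^2-b^2/(4\gamma)$ for $\gamma>0$, and $\|Ub\|^2\preceq\|U\|_F^2\|b\|^2$, which follows from Lagrange's identity.

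## II. A limit of the model-based approach

Consider the system

$$\dot\xi=AF(\xi,\zeta),\qquad \dot\zeta=u, \tag{1}$$

where $\xi\in\mathbb R^n$, $\zeta,u\in\mathbb R^m$, $x=(\xi,\zeta)$, $F\in\mathbb R^f[x]$ and $F(0)=0$. This is the system of [1] with integrators as actuated states. We call its first equation the *plant*. Any polynomial control system with an equilibrium at the origin is such a plant, with input $\zeta$.

### A. Previous work

Let $Z\in\mathbb R^p[x]$ vanish only at the origin, and let $F=HZ$ with $H$ polynomial. For symmetric $P\in\mathbb R^{p\times p}[\xi]$ and $L\in\mathbb R^{m\times p}[x]$, put

$$V=Z^\top P^{-1}Z,\qquad K=LP^{-1}Z.$$

With $y\in\mathbb R^p$, define

$$M_A:=\frac{\partial (y^\top Py)}{\partial\xi}AF-2y^\top\frac{\partial Z}{\partial\xi}AHPy,\qquad M:=M_A-2y^\top\frac{\partial Z}{\partial\zeta}Ly .$$

Under $u=K(x)$, we have $\dot V=-M$ at $y=P^{-1}Z$. The conditions of [1, Thm. 1] ask for $\epsilon_1>0$ and $\epsilon_2,\epsilon_3\in\mathbb R[x]$ such that

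- (a) $\epsilon_2>0$ for $x\ne0$, and $\epsilon_3>0$ everywhere;
- (b) $\epsilon_2\|Z\|^2/\epsilon_3\ge c$ outside some ball;
- (c) $y^\top Py\succeq\epsilon_1\|y\|^2$;
- (d) $M+2\epsilon_2v^\top Py+\epsilon_2\epsilon_3\|v\|^2\succeq0$, where $v\in\mathbb R^p$.

Taking $v=-Py/\epsilon_3$ shows that they imply

$$0\le V\le\|Z\|^2/\epsilon_1,\qquad \dot V\le-c\ \text{ outside some ball}. \tag{2}$$

### B. A lower bound

For $n\ge4$ and $l\ge2$, let

$$\varphi(\xi)=(\xi_2-1)^{2l}+\sum_{i=2}^{n-1}(\xi_1\xi_{i+1}-\xi_i^2)^2+\xi_n^2 .$$

The repeated squaring is borrowed from classical examples for the effective Nullstellensatz; see [13]. At a real zero of $\varphi$ we would have $\xi_n=\dots=\xi_2=0$ and $\xi_2=1$, so $\varphi>0$. Consider the single-input system of degree $2l+1$

$$\dot\xi=(\zeta^2-\varphi(\xi))\,\xi,\qquad\dot\zeta=u. \tag{3}$$

Take $Z=x$, $P=I$, $A=I$, $H=[-\varphi I\ \ \ \zeta\xi]$ and $L=[-\zeta\xi^\top\ \ -\varphi]$. Then $M=2\varphi\|y\|^2$, so (a), (c) and (d) hold with $\epsilon_2=\varphi$ and $\epsilon_1=\epsilon_3=1$. The controller is globally stabilizing, with $V=\|x\|^2$, exactly as in [2]. Imposing (b) has an exponential cost.

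**Theorem 1.** *Suppose that (a)–(d) hold for (3) and that $K$ is globally stabilizing. Then*

$$\deg Z\ge\Big(1-\frac1{2l}\Big)\big(2^{n-2}-1\big),$$

*whatever the length of $Z$ and the degrees of $H$, $P$, $L$, $\epsilon_2$ and $\epsilon_3$.*

*Proof.* Let $d=2^{n-2}-1$. For large $s$, define $\xi^*_1=s$ and $\xi_i^*=s^{1-2^{i-2}}$ for $i\ge2$. Then

$$\varphi(\tau\xi^*)=(\tau-1)^{2l}+\tau^2s^{-2d}.$$

The closed-loop solution from $(\xi^*,0)$ exists for all $t\ge0$ and satisfies $\xi(t)=\tau(t)\xi^*$ with $\tau(0)=1$. Whenever $1-s^{-d/l}\le\tau\le1$, we have $\dot\tau\ge-\varphi\tau\ge-2s^{-2d}$. Hence $\tau\ge1-s^{-d/l}$, and so $\|x\|\ge s/2$, up to time $T=\frac12s^{2d-d/l}$. By (2),

$$cT\le V(\xi^*,0)\le Cs^{2\deg Z}.$$

Letting $s\to\infty$ proves the theorem. ∎

Example 1 will show that degree $2^{n-2}+1$ suffices.

## III. Exact conditions for model-based and data-driven stabilization

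### A. Problem formulation

Let $A$ range over

$$\Sigma=\{\hat A+UR:\ \|U\|_F\le1\}.$$

The model-based case is $R=0$. In the data-driven setting of [1], let the integrators be known, let all entries of $A$ be unknown, and let the matrix $\mathcal F$ of samples of $F$ have full row rank. The compatible plants then form such a set. Here $\hat A$ is the least-squares estimate and $R=\rho(\mathcal F\mathcal F^\top)^{-1/2}$, where $\rho^2$ is the noise energy bound minus the residual energy.

We allow the representations $\dot\xi=(AH+J)Z$, where $J\in\mathbb R^{n\times p}[x]$ and $JZ=0$. Accordingly, from now on

$$M:=M_{\hat A}-2y^\top\frac{\partial Z}{\partial\xi}JPy-2y^\top\frac{\partial Z}{\partial\zeta}Ly .$$

With indeterminates $\mu=(\mu_0,\operatorname{vec}U)$, put

$$\Psi:=\|\mu\|^2M+2\mu_0M_{UR}+2\mu_0\epsilon_2v^\top Py+\epsilon_2\epsilon_3\|v\|^2 .$$

We replace (a) and (d) by

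- (a′) $\epsilon_2>0$ and $\epsilon_3>0$ everywhere;
- (d′) $\Psi\succeq0$.

Condition (a′) only adds $\epsilon_2(0)>0$, which holds in all examples of [1]. For $J=0$ and $R=0$, (d′) is equivalent to (d). For $J=0$ and noisy data, $\Psi$ is the quadratic form of the matrix in [1, Eq. (32)], up to a constant congruence and a factor 2 in $\epsilon_3$.

Set $\mu_0=1$, $\|U\|_F=1$, $y=P^{-1}Z$ and $v=-Z/\epsilon_3$ in (d′). By convexity, we obtain

$$\dot V\le-\epsilon_2\|Z\|^2/(2\epsilon_3)\quad\text{for all }A\in\Sigma. \tag{4}$$

**Definition 1.** A *certificate of order $k\ge1$* is a pair of regular functions $W:\mathbb R^n\to\mathbb R$ and $\alpha:\mathbb R^n\to\mathbb R^m$, both vanishing at the origin, such that $W>0$ elsewhere and

$$\frac{\partial W}{\partial\xi}AF(\xi,\alpha(\xi))\le-\frac{c\,r}{(1+r)^k}\quad\text{for all }\xi\text{ and all }A\in\Sigma. \tag{5}$$

**Definition 2.** A vector $w\in\mathbb R^n[\xi]$ is *generating* if its entries generate the ideal $(\xi_1,\dots,\xi_n)$. A basis $Z=(z(\xi),\zeta)$ is *admissible* if $z$ is generating, $\|z\|\ge\|\xi\|$, and $\partial z/\partial\xi$ is nonsingular on $\mathbb R^n$.

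For instance, $Z=x$ is admissible. For admissible $Z$, partition $P$ accordingly and let $P|P_{11}$ be the Schur complement of $P_{11}$. Put $W_P=z^\top P_{11}^{-1}z$ and $\alpha_P=P_{21}P_{11}^{-1}z$. Then

$$V=W_P+(\zeta-\alpha_P)^\top(P|P_{11})^{-1}(\zeta-\alpha_P). \tag{6}$$

We ask for which sets $\Sigma$ the conditions are feasible. The answer uses three known facts, in which $s,s_1,s_2$ denote SOS polynomials.

- **(F1)** Positivstellensatz [14, Thm. 4.4.2]. If $g\in\mathbb R[\xi]$ is positive for $\xi\ne0$, then $s_1g=r^k+s_2$ for some $s_1,s_2$ and $k\ge1$. If $g$ has no real zero except possibly the origin, it has a multiple $r^k+s$. If it has no real zero at all, it has a multiple $1+s$.
- **(F2)** Polynomial growth [14, Sec. 2.6]. A continuous semialgebraic function on a closed semialgebraic set is polynomially bounded. If $W\ge0$ is regular and radially unbounded, then $1+r\le C(1+W)^N$ for some $N$.
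- **(F3)** Petersen's lemma [15]. Let the vectors $a,b$ be linear in $\xi$, and let $q$ be a quadratic form with $q>2\|a\|\|b\|$ for $\xi\neq0$. Then $q-\tau\|a\|^2-\|b\|^2/\tau$ is positive definite for some $\tau>0$.

### B. Three lemmas

We will look for $P$ and $w$ with $P_{11}w=\delta z$, so that $W_P=w^\top z/\delta$. The first lemma multiplies $w^\top z$ by a factor $1+t^2$ while keeping $w$ generating. This lets us insert Positivstellensatz multipliers without changing $W_P$.

Let $n\ge2$. Fix real skew-symmetric matrices $S_1,S_2$ of norm at most one such that

$$(S_1\pm iS_2)a=0,\ a\in\mathbb C^n\quad\Longrightarrow\quad a^\top a=0. \tag{7}$$

For even $n$, take $S_1$ nonsingular and $S_2=0$. For $n=3$, take $S_ja=\mathbf e_j\times a$, so that the kernel is spanned by $\mathbf e_1\pm i\mathbf e_2$. For larger odd $n$, take a direct sum of these two cases.

**Lemma 1.** *Let $w$ and $z$ be generating, and let $t\in\mathbb R[\xi]$ vanish at every complex zero of $(w^\top z)(z^\top z)$. Then*

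$$w_t:=(1+t^2)w+t(S_1+tS_2)z$$

*is generating and has the same linear part as $w$. Moreover, $w_t^\top z=(1+t^2)w^\top z$ and*

$$\|w_t\|^2+\|z\|^2\preceq5(1+t^2)^2(\|w\|^2+\|z\|^2). \tag{8}$$

*Proof.* The linear parts agree because $t(0)=0$, and the identity follows from skew-symmetry. The bound follows from

$$\|w_t\|^2\preceq2(1+t^2)^2\|w\|^2+4t^2(1+t^2)\|z\|^2.$$

At a complex zero of $w_t$ we have $(1+t^2)w^\top z=0$. If $w^\top z=0$, then $t=0$, so $w=0$ and $\xi=0$. Otherwise $t=\pm i$. Then $z^\top z\ne0$ and $(S_1\pm iS_2)z=0$, contradicting (7).

By Hilbert's Nullstellensatz, the ideal $\mathcal I$ generated by $w_t$ therefore contains a power of $\mathfrak m=(\xi_1,\dots,\xi_n)$. The linear part of $w_t$ is nonsingular, so $\mathfrak m=\mathcal I+\mathfrak m^2$. Iterating gives $\mathfrak m=\mathcal I$. ∎

The lemma also provides admissible bases of arbitrarily fast polynomial growth. For $j\ge1$, let $t=r^j$ and

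$$z_j:=(1+t^2)\xi+\frac{t}{6j}(S_1+tS_2)\xi .$$

This vector is generating, by Lemma 1 with rescaled $S_1,S_2$. It has degree $4j+1$, and $\|z_j\|\ge(1+r^{2j})\|\xi\|$. Its Jacobian is the sum of $(1+t^2)I$, a positive semidefinite matrix, a skew-symmetric matrix, and a matrix of norm at most $(t+2t^2)/3<1+t^2$. Hence $(z_j,\zeta)$ is admissible.

Next, fix a regular $\alpha$ with $\alpha(0)=0$. Let $\mathcal O$ be the ring of functions $g(\xi,\alpha(\xi))$ with $g\in\mathbb R[x]$, and let $\mathfrak m$ now denote its ideal generated by $\xi_1,\dots,\xi_n$. Writing $\alpha=a/\delta$ with $\delta(0)=1$, we see that $\alpha=a+(1-\delta)\alpha$ has entries in $\mathfrak m$. Thus $\mathcal O=\mathbb R+\mathfrak m$. By induction, each element of $\mathcal O$ differs from its Taylor polynomial of degree $k-1$ by an element of $\mathfrak m^k$.

In the next two lemmas, $\mu$ and $v$ are any vectors of indeterminates, $v$ may be absent, and $\chi:=(\mu\otimes\xi,v)$. "Over $\mathcal O$" means that the polynomials being squared have coefficients in $\mathcal O$.

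**Lemma 2.** *Let $\Pi=\chi^\top N\chi$, where $N$ is symmetric with entries in $\mathcal O$ and $N(0)>0$. Suppose that $\Pi$ is positive definite in $(\mu,v)$ for each $\xi\neq0$. Let $\phi\in\mathbb R[\xi]$ be nonzero for $\xi\ne0$. Then there are $\epsilon>0$ and a multiple $t\in\mathbb R[\xi]$ of $\phi$ such that $(1+t^2)^2\Pi\succeq\epsilon\|\chi\|^2$ over $\mathcal O$.*

*Proof.* Put $\nu=\|\mu\|^2+\|v\|^2$. Let $G$ be the matrix of $\Pi$ as a form in $(\mu,v)$, and let $\gamma=1/(1+\operatorname{tr}G^{-1})$. Then $\Pi-\gamma^2\nu$ is positive definite for $\xi\ne0$. An $LDL^\top$ factorization, with (F1) applied to the pivots, writes it as an SOS whose coefficients have denominators that are nonzero for $\xi\ne0$.

Clearing these denominators and that of $\gamma$ gives $h^2\Pi\succeq(h\gamma)^2\nu$. Here we can take $h$ to be a multiple of $\phi$, and $h\gamma$ is a polynomial that is nonzero for $\xi\ne0$. By (F1), after replacing $h$ by a multiple,

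$$h^2\Pi\succeq r^{2k}\nu\quad\text{for some }k\ge1. \tag{9}$$

Now write $N=N(0)+\sum_i\xi_iN_i$, and choose $\epsilon>0$ with $N(0)\ge3\epsilon I$. Completing squares gives

$$\Pi\succeq(2\epsilon-rb)\|\chi\|^2,\qquad b=\frac n{4\epsilon}\sum_i\|N_i\|_F^2\in\mathcal O.$$

For large $C$, the univariate polynomial $\epsilon-\tau+C\tau^{2k}$ is nonnegative, hence an SOS. Therefore

$$\Pi\succeq\big(\epsilon-C(rb)^{2k}\big)\|\chi\|^2. \tag{10}$$

By (F1), there is a polynomial $d\succeq1$ such that $db$ is a polynomial. Let $t=\sqrt C\,(db)^k(1+r)h$. By (9), $t^2\Pi\succeq C(rb)^{2k}\|\chi\|^2$. Adding (10) and multiplying by $1+t^2$ proves the lemma. ∎

Let $w$ be generating and put $\bar w=(w,0)\in\mathbb R^{n+m}[\xi]$. A superscript $\circ$ denotes the substitution $\zeta=\alpha(\xi)$, $y=\bar w(\xi)$. A polynomial matrix $\Lambda(x)$ is *null* if $(\Lambda y)^\circ=0$.

**Lemma 3.** *Let $\Psi$ be a quadratic form in $(\mu\otimes y,v)$ with coefficients in $\mathbb R[x]$. Suppose that $\Psi^\circ\succeq2\epsilon\|\chi\|^2$ over $\mathcal O$, with $\epsilon>0$. Then there are a null matrix $\Lambda$ and an SOS $\kappa\in\mathbb R[x]$ with $\kappa^\circ=0$ such that*

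$$\Psi+\|\mu\|^2\|\Lambda y\|^2+\kappa\|v\|^2\succeq\epsilon\|v\|^2 .$$

*Proof.* Write $w=Q\xi$ and $\xi=E\bar w$ with polynomial $Q,E$. Then $\det Q(0)\ne0$.

We first claim that every $a\in\mathcal O^n$ with $a^\top w=0$ equals $Sw$ for some skew-symmetric $S$ over $\mathcal O$. The elements $g\in\mathcal O$ for which $ga$ has this form constitute an ideal. This ideal contains $\mathfrak m$, because $w_ia=(a\mathbf e_i^\top-\mathbf e_ia^\top)w$.

Let $d$ be a common denominator of $a$ without real zeros. The polynomial vector $dQ^\top a$ is orthogonal to $\xi$. By exactness of the Koszul complex of $\xi_1,\dots,\xi_n$, it equals $S_0\xi$ with $S_0$ polynomial and skew-symmetric. Hence

$$d(\det Q)^2a=\operatorname{adj}(Q)^\top S_0\operatorname{adj}(Q)\,w .$$

So the ideal also contains an element that is nonzero at the origin, and thus contains $1$. This proves the claim.

Consequently, if $N$ is a polynomial matrix with $(y^\top Ny)^\circ=0$, then $y^\top Ny=y^\top\Lambda y$ for a null $\Lambda$. Indeed, apply the claim to $a=N_{11}^\circ w$, lift $S$ to a skew-symmetric polynomial matrix, and take

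$$\Lambda=\begin{bmatrix}N_{11}-S&N_{12}+N_{21}^\top\\0&N_{22}\end{bmatrix}.$$

Now write $\Psi^\circ-2\epsilon\|\chi\|^2=\sum_j\sigma_j^2$. The left side is a quadratic form in $(\mu,v)$ that vanishes for $\xi=0$, $v=0$. Each $\sigma_j$ is therefore a linear form whose $\mu$-coefficients lie in $\mathfrak m$. Since $w$ is generating, $\sigma_j=\tau_j^\circ$ for a linear form $\tau_j$ in $(\mu\otimes y,v)$ with coefficients in $\mathbb R[x]$. Put $\tilde\chi=(\mu\otimes Ey,v)$ and

$$\mathcal E=\Psi-\sum_j\tau_j^2-2\epsilon\|\tilde\chi\|^2 .$$

Then $\mathcal E^\circ=0$. Comparing coefficients in $(\mu,v)$ shows that $\mathcal E$ is a sum of terms $\mu_i\mu_jy^\top\Lambda y$, $v_i\mu_j\lambda y$ and $v_iv_jg$, where $\Lambda$ and the row $\lambda$ are null and $g^\circ=0$.

Call expressions of the types $\mu_j\lambda y$ and $gv_j$ *negligible*. We have $y=(QEy,0)+\Lambda_0y$ with $\Lambda_0$ null. Thus $\mathcal E$ is a finite sum of products $ab$, where $b$ is negligible and $a$ is negligible or an entry of $\tilde\chi$. Apply $ab\succeq-\gamma a^2-b^2/(4\gamma)$ with $\gamma$ small. This gives $\mathcal E\succeq-\epsilon\|\tilde\chi\|^2-\sum_ib_i^2$ with all $b_i$ negligible. Stack their rows $\lambda$ into $\Lambda$, and let $\kappa$ be the sum of their $g^2$. ∎

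### C. A converse theorem

**Theorem 2.** *Let $n\ge2$, let $Z=(z,\zeta)$ be admissible, and let $F=HZ$. The following are equivalent.*

*(i) Conditions (a′), (b), (c) and (d′) hold for some $J,P,L,\epsilon_1,\epsilon_2,\epsilon_3$.*

*(ii) There is a certificate $(W,\alpha)$ of order $1$ with $W\le C\|z\|^2$.*

*The equivalence remains true if (b) is deleted and the order is arbitrary. In both versions:*

- *every solution of (i) gives a certificate $(W_P,\alpha_P)$ as in (ii);*
- *given $W$, the solution can be chosen so that $W_P-W\to0$ as $\|\xi\|\to\infty$;*
- *if $R=0$, one can take $J=0$ after changing $H$.*

*Proof.* Assume (i). By (c), $0<W_P\le\|z\|^2/\epsilon_1$ for $\xi\neq0$. By (6), on the graph $\zeta=\alpha_P(\xi)$ we have $\partial V/\partial\zeta=0$ and $\partial V/\partial\xi=\partial W_P/\partial\xi$. Hence (4) and (F2) give (5) for some $k$. If (b) holds, we can take $k=1$.

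Conversely, let $(W,\alpha)$ be a certificate of order $k$ with $W\le C\|z\|^2$.

*Step 1: Approximation.* The Hessian of $W$ at the origin is positive semidefinite, and the quadratic part of (5) shows that it is nonsingular. So there is $\Theta>0$ such that $q:=z^\top\Theta z=W+O(\|\xi\|^3)$. Let $\alpha_0$ be the linear part of $\alpha$, and write $W=\eta/\Delta$ and $\alpha=a/\Delta$ with $\Delta>0$. For $\lambda\ge1$ and an integer $N\ge1$, define the polynomials

$$t=\lambda\eta q\|z\|^2(1+r)^N,\qquad h=qt^2/\eta,\qquad\delta=1+\Delta h .$$

Lemma 1, applied to $\Theta z$ and $t$, gives a generating $w$ with $w^\top z=(1+t^2)q=q+\eta h$. Put

$$\tilde W=\frac{w^\top z}\delta=W+\frac{q-W}\delta,\qquad\tilde\alpha=\frac{\alpha_0+ah}\delta=\alpha+\frac{\alpha_0-\alpha}\delta .$$

These are pointwise convex combinations of $W,q$ and of $\alpha,\alpha_0$. In particular, $0<\tilde W\le C\|z\|^2$ for $\xi\ne0$.

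We have $\delta=1+\lambda^2g(1+r)^{2N}$, where $g=\Delta\eta q^3\|z\|^4$ is positive for $\xi\ne0$ and has a positive definite lowest-order form. By (F2), $\|\xi\|\|\nabla\delta\|/\delta$ is bounded by a polynomial that does not depend on $\lambda$ and whose degree does not depend on $N$. Recall that $q-W=O(\|\xi\|^3)$ and $\alpha_0-\alpha=O(\|\xi\|^2)$ at the origin. It follows that passing to $(\tilde W,\tilde\alpha)$ changes both $W$ and the left side of (5) by at most

$$C_N\,\delta^{-1}\|\xi\|^3(1+\|\xi\|)^{d}.$$

Here $d$ is independent of $N$ and $\lambda$, and $C_N$ is independent of $\lambda$ and of $A\in\Sigma$.

By (F2), we can fix $N$ so that $\delta^{-1}\|\xi\|(1+\|\xi\|)^{d+2k}$ tends to zero at infinity for $\lambda=1$. This function then tends to zero uniformly on $\mathbb R^n$ as $\lambda\to\infty$. So, for large $\lambda$, $(\tilde W,\tilde\alpha)$ is a certificate of order $k$, and $\tilde W-W\to0$ at infinity.

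We drop the tildes, and define $\mathcal O$ using the new $\alpha$. Since $\delta=w^\top z/W\ge c(1+t^2)$, the bound (8) yields $\gamma>0$ for which

$$\begin{gathered}W=w^\top z/\delta,\quad \delta\alpha\text{ is polynomial},\quad \delta(0)=1,\quad w=\Theta z+O(r),\\ \delta\,w^\top z\ge\gamma(\|w\|^2+\|z\|^2).\end{gathered} \tag{11}$$

For a multiple $t$ of $\phi=(w^\top z)(z^\top z)$, *updating by $t$* means replacing $(w,\delta)$ by $(w_t,(1+t^2)\delta)$. By Lemma 1, an update leaves $W$ and $\alpha$ unchanged, keeps $w$ generating, and preserves (11) with $\gamma/5$ in place of $\gamma$.

*Step 2: SOS decompositions on the graph of $\alpha$.* For $D\in\mathbb R^{n\times f}$, let $\omega(D)=-\frac{\partial W}{\partial\xi}DF^\circ$. For $\beta\ge1$, define

$$\begin{gathered}\Omega=\|\mu\|^2\omega(\hat A)+2\mu_0\,\omega(UR),\qquad\theta=\beta(1+\|Z\|^2)(1+r)^{k-1},\\ \Pi=\delta^2\Omega+2\mu_0\delta\,v^\top Z^\circ+\theta^\circ\|v\|^2 .\end{gathered}$$

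The coefficients of $\Pi$ lie in $\mathcal O$, because $\delta^2\,\partial W/\partial\xi$ is polynomial. We check the hypotheses of Lemma 2.

By (5), $|\omega(UR)|\le\|U\|_F\big(\omega(\hat A)-cr/(1+r)^k\big)$. Hence $\Omega\ge c\|\mu\|^2r/(1+r)^k$. Also $\|Z^\circ\|^2/\theta^\circ\le Cr/(\beta(1+r)^k)$. For large $\beta$, the form $\Pi$ is therefore positive definite in $(\mu,v)$ at each $\xi\ne0$.

Let $\Omega_0$ and $\omega_0$ be the quadratic Taylor terms in $\xi$ of $\Omega$ and $\omega(\hat A)$. That of $\omega(UR)$ is $-2a^\top Ub$, for vectors $a,b$ linear in $\xi$. By (5), $\omega_0\ge2\|a\|\|b\|+cr$. By (F3), after rescaling $a$ and $b$ reciprocally, $\omega_0\succeq\|a\|^2+\|b\|^2+cr$. Lagrange's identity gives

$$\Omega_0\succeq\|\mu_0a-Ub\|^2+\|\mu_0b-U^\top a\|^2+c\|\mu\|^2r .$$

Thus $\Omega_0$ has a positive definite Gram matrix in $\mu\otimes\xi$. The coefficients of $\delta^2\Omega-\Omega_0$ lie in $\mathfrak m^3$, and the entries of $Z^\circ$ lie in $\mathfrak m$. So, for large $\beta$, $\Pi$ has a Gram matrix in $\chi$, with entries in $\mathcal O$, that is positive definite at the origin.

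Let $t_1$ be given by Lemma 2, and update by $t_1$. By (11), the polynomial $\delta w^\top z-\frac\gamma2(\|w\|^2+\|z\|^2)$ vanishes at the origin and is at least $\gamma r/2$. Apply Lemma 2 to it over $\mathbb R[\xi]$, that is, with $\alpha=0$, scalar $\mu$ and no $v$. Update by the resulting $t_2$. By (8), there are $\epsilon_1,\epsilon>0$ such that the final $w$ and $\delta$ satisfy

$$\delta\,w^\top z-\epsilon_1\|w\|^2\succeq2\epsilon r\quad\text{over }\mathbb R[\xi], \tag{12}$$

$$\delta^2\Omega+2\mu_0\sigma\delta\,v^\top Z^\circ+\sigma^2\theta^\circ\|v\|^2\succeq2\epsilon\|\chi\|^2\quad\text{over }\mathcal O. \tag{13}$$

Here $\sigma=(1+t_1^2)(1+t_2^2)\succeq1$, and the left side of (13) is $\sigma^2$ times the original $\Pi$.

*Step 3: Construction of $P$.* We first find a symmetric polynomial matrix $P_0(\xi)$ with $P_0\bar w=(\delta z,\delta\alpha)$. Its lower left block exists because $w$ is generating and $\delta\alpha$ vanishes at the origin. Its lower right block is arbitrary.

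For the upper left block, note that $\delta z-\Theta^{-1}w$ vanishes to second order. It is thus a sum of terms $w_iw_jb$ with $b\in\mathbb R^n[\xi]$. The symmetric part of

$$w_i\,b\,\mathbf e_j^\top+w_j\,b\,\mathbf e_i^\top-(b^\top w)\,\mathbf e_i\mathbf e_j^\top$$

maps $w$ to $w_iw_jb$. Adding these symmetric parts to $\Theta^{-1}$ gives the block.

By (12), Lemma 3 applies to $\mu^2y^\top(P_0-\epsilon_1I)y$, again with $\alpha=0$, scalar $\mu$ and no $v$. Setting $\zeta=0$ in its conclusion gives $\Lambda_1(\xi)$ with $\Lambda_1\bar w=0$ such that $P:=P_0+\Lambda_1^\top\Lambda_1$ satisfies (c). Moreover,

$$P\bar w=\delta Z^\circ,\qquad\text{and hence}\qquad W_P=W,\quad\alpha_P=\alpha. \tag{14}$$

*Step 4: Construction of $\epsilon_2$ and $\epsilon_3$.* Start with $J=0$, $L=0$, $\epsilon_2=\sigma$ and $\epsilon_3=\sigma\theta$. By (14) and (6),

$$M_D^\circ=-\delta^2\Big(\frac{\partial V}{\partial\xi}\Big)^{\!\circ}DF^\circ=\delta^2\omega(D).$$

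So $\Psi^\circ$ is the left side of (13). Let $\Lambda$ and $\kappa$ be given by Lemma 3, and reset $\epsilon_2=\sigma+\kappa$ and $\epsilon_3=\epsilon_2\theta$. This adds to $\Psi$ the polynomial

$$2\mu_0\kappa v^\top Py+(2\sigma\kappa+\kappa^2)\theta\|v\|^2\succeq(\kappa-\epsilon)\|v\|^2-\|\mu\|^2\|\kappa Py\|^2/\epsilon .$$

The matrix $\kappa P/\sqrt\epsilon$ is null. After appending its rows to $\Lambda$, we have

$$\Psi+\|\mu\|^2\|\Lambda y\|^2\succeq0. \tag{15}$$

Condition (a′) holds. Since $\epsilon_2/\epsilon_3=1/\theta$ and $\|Z\|\ge\|x\|$, so does (b) when $k=1$.

*Step 5: Construction of $J$ and $L$.* The vector $\Lambda P^{-1}Z$ is polynomial in $\zeta$, with coefficients regular in $\xi$. By (14), it vanishes at $\zeta=\alpha$. Hence, for some $\Lambda'$ of the same kind,

$$\Lambda P^{-1}Z=\Lambda'(\zeta-\alpha)=\Lambda'(P|P_{11})\,[0\ \ I]\,P^{-1}Z .$$

So $\big(\Lambda-[0\ \ \Lambda'(P|P_{11})]\big)P^{-1}$ annihilates $Z$. Clearing denominators gives polynomial matrices $J_0,L_0$ and a polynomial $d(\xi)$ without real zeros such that

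$$d\Lambda=J_0P+[0\ \ L_0],\qquad J_0Z=0 .$$

By (F1), choose $g$ with $g\,d\det(\partial z/\partial\xi)=1+s$, where $s\succeq0$. Put

$$J=-\frac g2\operatorname{adj}\Big(\frac{\partial z}{\partial\xi}\Big)[I\ \ 0]\,\Lambda^\top J_0 .$$

Then $JZ=0$. With $y=(y_1,y_2)$, the quadratic form

$$(1+s)\|\Lambda y\|^2+2y_1^\top\frac{\partial z}{\partial\xi}JPy$$

vanishes for $y_2=0$, so it equals $-2y_2^\top Ly$ for a polynomial $L$. These $J$ and $L$ add $(1+s)\|\Lambda y\|^2$ to $M$ and leave $M_{UR}$ unchanged. By (15), (d′) holds.

Finally, let $R=0$. By (5), the linearization of $\hat AF^\circ$ is nonsingular, so $\hat A$ has a right inverse $\hat A^\dagger$. Replacing $(H,J)$ by $(H+\hat A^\dagger J,0)$ leaves $\Psi$ unchanged. ∎

Within this setting, the only restrictions are thus the growth bound imposed by (c) and the decay bound imposed by (b). For radially unbounded certificates, both can be overcome.

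**Corollary 1.** *Let $n\ge2$, and suppose that there is a certificate with radially unbounded $W$.*

1. *For all large $j$, conditions (a′), (b), (c) and (d′) have a solution with $Z=(z_j,\zeta)$ and radially unbounded $V$. The controller $K$ globally stabilizes (1) for every $A\in\Sigma$.*
2. *Conditions (a′), (c) and (d′) have a solution with $Z=x$ such that $W_P$ is bounded and $\zeta=\alpha_P(\xi)$ globally stabilizes every plant in $\Sigma$.*

*Conversely, a solution as in item 1 yields a certificate with radially unbounded $W$.*

*Proof.* By (F2), $((1+W)^N-1,\alpha)$ is a certificate of order $1$ for large $N$, and $(1+W)^N-1\le C\|z_j\|^2$ for large $j$. Theorem 2 gives a solution with radially unbounded $W_P$. By (6), $V$ is radially unbounded if and only if $W_P$ is. Together with (4), this proves item 1 and the converse.

For item 2, $(W/(1+W),\alpha)$ is a certificate of some order, and $W/(1+W)\le Cr$. Theorem 2 gives a solution with $W_P\to1$ at infinity. If $W_P\ge1$ somewhere, then $W_P$ attains a maximum at a nonzero point, contradicting (5). So $W_P<1$, and every state lies in a compact sublevel set of $W_P$. Global asymptotic stability follows from (5). ∎

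**Remark 1.** For fixed $Z,H,J,\epsilon_2,\epsilon_3$, the conditions are convex in $(P,L)$. They are not jointly convex in $(J,P)$, and Theorem 2 gives no degree bounds for $J$, $P$ or $L$.

## IV. Illustrative examples

All four examples have $R=0$ and $\dot\zeta=u\in\mathbb R$.

**Example 1 (Theorem 1 is nearly tight).** Consider (3) and let $d=2^{n-2}-1$. We claim that $\varphi\ge c(1+r)^{-d}$. It suffices to consider points with $\varphi\le2^{-2l}$, where $\xi_2\ge\frac12$. Put $\rho=1+\|\xi\|$, $a_i=|\xi_i|/\rho$ and $\epsilon=\sqrt\varphi/\rho\le1$. Then $a_n\le\epsilon$ and $a_i^2\le a_{i+1}+\epsilon$ for $2\le i<n$. By induction, $a_i\le2\epsilon^{2^{i-n}}$. For $i=2$ this gives $\epsilon\ge(4\rho)^{-(d+1)}$, which proves the claim.

Hence $W=(1+r)^d-1$ and $\alpha=0$ form a certificate of order $1$, and $W\le C\|z_j\|^2$ for $j=2^{n-4}$. By Theorem 2, (a)–(d) hold with $\deg Z=2^{n-2}+1$ and a radially unbounded $V$. The ratio of this degree to the bound of Theorem 1 tends to $2l/(2l-1)$ as $n\to\infty$.

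**Example 2 (radial unboundedness must be given up for $Z=x$).** Consider

$$\dot\xi_1=-\xi_1+\xi_2^3,\qquad\dot\xi_2=-\xi_2-\xi_1^3 .$$

The function $h=\xi_1^4+\xi_2^4$ satisfies $\dot h=-4h$, and $(r+h,0)$ is a certificate. So Corollary 1 applies.

Now take any certificate with $W\le Cr$. We use a leading-form argument in the spirit of [10, Rem. 2]. Let $W_\infty$ be the quotient of the top-degree forms of the numerator and denominator of $W$. It is nonzero, nonnegative and homogeneous of some degree $d\le2$.

The leading part of (5) shows that, apart from finitely many points, $W_\infty$ is nonincreasing along the periodic orbit $h=1$ of the field $(\xi_2^3,-\xi_1^3)$. It has no pole there, since it would increase toward a pole. It is therefore constant on the orbit, and $W_\infty^4=ch^d$. Since $h$ is squarefree, $4$ divides $d$, so $d\le0$.

Thus $W$ is bounded on almost every ray. It cannot have order $1$, because the time needed to reach the unit ball is unbounded on every ray. By Theorem 2, for $Z=x$, conditions (a′), (c) and (d) are feasible for some $H$. However, no solution, for any $H$, satisfies (b) or has a radially unbounded $V$.

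**Example 3 (feasibility does not exclude finite escape).** Consider

$$\dot\xi_1=\xi_1(\xi_2-1)(1+\xi_1^2)^2,\qquad\dot\xi_2=-\xi_1^2-\xi_2,$$

with the function $W=\xi_1^2/(1+\xi_1^2)+\xi_2^2$ used in [1]. Then $W\le r$ and $\dot W=-2r$. By Theorem 2, (a)–(d) hold with $Z=x$ for some $H$. However, while $\xi_1\ge1$ and $\xi_2\ge2$,

$$\dot\xi_1\ge\xi_1^5,\qquad\frac d{dt}\Big(\xi_2-\frac1{\xi_1}\Big)\ge(\xi_2-1)\xi_1^2>0 .$$

The solution from $\xi=(1,3)$ stays in this region and escapes in finite time, for every input. So Lemma 1 and Theorem 1 of [1] need an additional hypothesis. The controllers computed in [1] are not affected: their blocks $P_{11}$ are constant, so $V$ is radially unbounded by (6).

**Example 4 (the assumption $n\ge2$ is needed).** For the scalar plant

$$\dot\xi=\Big(\big((1+\xi^4)\zeta-\xi\big)^2-1\Big)\xi,$$

the pair $W=\xi^2$, $\alpha=\xi/(1+\xi^4)$ satisfies (ii) with $z=\xi$. Suppose that (a′), (c) and (d) hold with $Z=x$. The first paragraph of the proof of Theorem 2 is valid for $n=1$, so $(W_P,\alpha_P)$ is a certificate.

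Then $W_P=\xi^2/P_{11}$ increases for $\xi>0$, which forces $\deg P_{11}\le2$. Moreover, $|(1+\xi^4)\alpha_P-\xi|<1$ for $\xi>0$, so $\xi^3\alpha_P\to1$. This is impossible, since $\xi^3\alpha_P=\xi^4P_{21}/P_{11}$ is either zero or unbounded.

## V. Conclusion

We have characterized feasibility of the conditions of [1], made strict at the origin, for admissible bases and plants with at least two states driven through integrators. Once the basis and the representation, including the term $J$, are free, the conditions capture every such plant that has a radially unbounded certificate. The decay requirement (b), however, can raise the necessary degree of the basis from $1$ to order $2^n$.

Two questions remain open. One is how to choose the representation efficiently. The other is whether Theorem 2 extends to arbitrary patterns of known entries of $A$, for which our argument at the origin in Step 2 does not apply.

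## References

[1] H. Huang, M. K. Camlibel, R. Carloni, and H. J. van Waarde, "Feedback stabilization of polynomial systems: From model-based to data-driven methods," arXiv:2505.14457, 2025.

[2] S. Prajna, A. Papachristodoulou, and F. Wu, "Nonlinear control synthesis by sum of squares optimization: A Lyapunov-based approach," in *Proc. Asian Control Conf.*, 2004.

[3] M. Guo, C. De Persis, and P. Tesi, "Data-driven stabilization of nonlinear polynomial systems with noisy data," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] H. Huang, M. K. Camlibel, R. Carloni, and H. J. van Waarde, "Data-driven stabilization of polynomial systems using density functions," arXiv:2503.07092, 2025.

[5] M. Newton, Z. Xiong, H. Wang, and A. Papachristodoulou, "On the design of rational polynomial state feedback controllers," arXiv:2511.18988, 2025.

[6] M. M. Peet and A. Papachristodoulou, "A converse sum of squares Lyapunov result with a degree bound," *IEEE Trans. Autom. Control*, vol. 57, 2012.

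[7] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[8] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE Conf. Decis. Control*, 2011.

[9] J. Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171, 2026.

[10] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[11] Y. Huang and W.-M. Lu, "Nonlinear optimal control: Alternatives to Hamilton–Jacobi equation," in *Proc. IEEE Conf. Decis. Control*, 1996.

[12] J. Y. Ishihara, H. T. M. Kussaba, and R. A. Borges, "Existence of continuous or constant Finsler's variables for parameter dependent systems," arXiv:1711.04570, 2017.

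[13] W. D. Brownawell, "Bounds for the degrees in the Nullstellensatz," *Ann. of Math.*, vol. 126, 1987.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] I. R. Petersen, "A stabilization algorithm for a class of uncertain linear systems," *Syst. Control Lett.*, vol. 8, 1987.
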